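\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ds}{\displaystyle}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf Decay Rates of the Single-Input Linear Quadratic Regulator with a Total Variation Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}{\noindent\sf
We add a multiple of the total variation of the control to the cost of the infinite-horizon linear quadratic regulator, for a controllable time-invariant system with one input and positive definite weights. We ask how fast the remaining quadratic cost decays, in the worst case over a ball of initial states. The answer is governed by the imaginary zeros of $s\det(sI-A)$. We prove that the decay is exponential if and only if these zeros are simple and commensurate. If the simple zeros are commensurate and $k$ is the smallest multiplicity exceeding one, the exact order is $t^{1-2k}$. If there are $d\ge2$ simple conjugate pairs and $K$ is the largest multiplicity, the sharp exponent is $-1-4/(K(d-1))$, for almost all frequencies. For the double integrator with diagonal weights whose classical regulator is underdamped, we show that the optimal control from every nonzero state reverses infinitely often, at times whose successive ratios tend to the root $2.2966\ldots$ of $\rho^4-2\rho^3-2\rho+1$.}
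\end{abstract}

\section{Introduction}

The linear quadratic regulator owes much of its use to a theorem of Kalman~\cite{Kalman1960}: if the system is controllable and the weights are positive definite, then the optimal trajectories converge to the origin exponentially. The same mechanism gives the exponential turnpike property over long finite horizons~\cite{TreZua2015}.

A quadratic cost does not charge for moving the actuator. A natural way to do so is to add the total variation of the control, as in \cite{TeoJen1991,LoxLinTeo2013}, where computational methods are developed. Caponigro, Ghezzi, Piccoli and Tr\'elat~\cite{CapGhePicTre2018} use the same term to suppress chattering, and prove convergence as its weight tends to zero. Kaya~\cite{Kaya2020} solves the problem of energy plus total variation in closed form for the double integrator on a fixed interval, and proposes the general linear quadratic problem with total variation for further study. The first thing one would like to know about the resulting regulator is whether Kalman's theorem survives.

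There is reason for doubt. Total variation is homogeneous of degree one, so near the origin it is not a small perturbation of a quadratic cost, whatever its weight. The controller may prefer to wait, either because a slower manoeuvre needs less variation, or because an oscillating state can be corrected more cheaply at a better phase. Infinite-horizon problems with an $L^1$-type control cost are studied in \cite{KalKunRao2017}, with the emphasis on sparsity. Polynomial turnpike estimates are obtained in \cite{ZuyTre2026} for infinite-dimensional systems which are not exponentially stabilizable. We know of no earlier determination of decay rates under a total variation cost.

In this article we find the counterpart of Kalman's theorem for controllable time-invariant systems with one input and positive definite weights. We measure decay by the remaining quadratic cost, in the worst case over a ball of initial states. We characterize exponential decay completely. When it fails, we find the sharp power of $t$ for every pattern of multiplicities of the imaginary eigenvalues and almost every choice of their frequencies. We find it for all frequencies if the simple ones are commensurate, or if the system has no integrator and no multiple imaginary eigenvalue.

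The paper is organized as follows. In Section~\ref{sec:lq}, we recall the classical regulator. In Section~\ref{sec:tv}, we append the total variation, regard the control as a state, and derive optimality conditions. The adjoint variable turns out to solve an obstacle problem, from which we obtain matching upper and lower estimates. These are collected in Theorem~\ref{thm:main}.

In Section~\ref{sec:example}, we follow individual trajectories of the double integrator with diagonal weights. Theorem~\ref{thm:double} shows that an optimal control which is not eventually monotone is asymptotically self-similar, and that in the underdamped case this happens from every nonzero state. Thus a term used to remove Fuller's phenomenon~\cite{ZelBor1994} creates a similar phenomenon at infinity. Section~\ref{sec:conclusion} lists some open problems.

\section{Linear Quadratic Control}
\label{sec:lq}

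Throughout, $A\in\dR^{n\times n}$ and $B\in\dR^{n\times1}$ form a controllable pair, $Q$ is symmetric positive definite, and $R>0$. The classical regulator problem is
\[
\mbox{(Plq) }\left\{\begin{array}{rl}
\min & \ \ds\frac12\int_0^\infty \left(x(t)^TQ\,x(t)+R\,u^2(t)\right)dt \\[4mm]
\mbox{subject to} & \ \dot x(t)=A\,x(t)+B\,u(t)\,,\ \ x(0)=x_0\,.
\end{array}\right.
\]
Its solution is a linear feedback, under which the cost remaining after time $t$ is at most $Ce^{-ct}|x_0|^2$, with $C,c>0$. This holds wherever the eigenvalues of $A$ lie.

For the double integrator $\dot x_1=x_2$, $\dot x_2=u$, with $Q=\diag(q_1,q_2)$, the closed-loop poles are the zeros in the left half-plane of
\begin{equation}\label{P}
P(s):=R\,s^4-q_2\,s^2+q_1\,.
\end{equation}
They are non-real exactly when $q_2^2<4\,q_1R$. We refer to this as the {\em underdamped} case. It includes the choice $Q=I$, $R=1$.

\section{Regulation with Total Variation}
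\label{sec:tv}

\subsection{The Problem and Its Rate of Decay}

Let $u$ be right-continuous and of bounded variation on $[0,\infty)$, with a prescribed previous value $u(0^-)=u_0$. Its total variation $\tv(u)$ is the mass of the measure $|du|$, including a possible jump at $t=0$. For a weight $\alpha>0$, consider
\[
\mbox{(Ptv) }\left\{\begin{array}{rl}
\min & \ \ds\frac12\int_0^\infty \left(x(t)^TQ\,x(t)+R\,u^2(t)\right)dt+\alpha\tv(u) \\[4mm]
\mbox{subject to} & \ \dot x(t)=A\,x(t)+B\,u(t)\,,\ \ x(0)=x_0\,,\ \ u(0^-)=u_0\,.
\end{array}\right.
\]
As in \cite{Kaya2020}, we make $u$ a state variable. With $\Sigma:=\diag(Q^{1/2},R^{1/2})$, let
\[
\xi:=\Sigma\begin{bmatrix}x\\u\end{bmatrix},\qquad
\cA:=\Sigma\begin{bmatrix}A&B\\0&0\end{bmatrix}\Sigma^{-1},\qquad
\cB:=\Sigma\begin{bmatrix}0\\1\end{bmatrix}.
\]
The pair $(\cA,\cB)$ is controllable by the Hautus test, and Problem~(Ptv) becomes
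\[
\mbox{(Paug) }\left\{\begin{array}{rl}
\min & \ \ds\frac12\int_0^\infty|\xi(t)|^2\,dt+\alpha\int_{[0,\infty)}|du| \\[4mm]
\mbox{subject to} & \ d\xi=\cA\,\xi\,dt+\cB\,du\,,\ \ \xi(0^-)=\xi_0\,.
\end{array}\right.
\]
The optimal value $V(\xi_0)$ is finite, by controllability. It is attained, by Helly's theorem and Fatou's lemma, and the solution is unique, by strict convexity. The function $V$ is convex, and it vanishes only at the origin; hence $V(\xi_0)\to\infty$ as $|\xi_0|\to\infty$. Every tail of an optimal trajectory is optimal.

For the optimal trajectory from $\xi_0$, define
\[
E(t):=\int_t^\infty|\xi(s)|^2\,ds\,,\qquad\mbox{and let}\qquad \cE(t):=\sup_{|\xi_0|\le1}E(t)\,.
\]
By scaling, changing the radius of the ball amounts to changing $\alpha$. The {\em decay exponent} is
\begin{equation}\label{betastar}
\beta^*:=\sup\left\{\beta\ :\ \cE(t)=O(t^{1-2\beta})\mbox{ as }t\to\infty\right\}.
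\end{equation}
The estimate in \eqref{betastar} makes the root mean square of $\xi$ over $[t,2t]$ of order at most $t^{-\beta}$.

The characteristic polynomial of $\cA$ is $s\det(sI-A)$. We call a real number $\omega$ a {\em frequency} if $i\omega$ is a zero of this polynomial, and write $k_\omega$ for its multiplicity. The set $\Omega$ of frequencies is symmetric and contains $0$. A frequency is {\em simple} if $k_\omega=1$, and {\em multiple} otherwise. Let
\[
K:=\max_{\omega\in\Omega}k_\omega\,,\qquad k:=\min\{k_\omega: k_\omega\ge2\}\,,\qquad d:=\#\{\omega\in\Omega:\omega>0,\ k_\omega=1\}\,,
\]
with $k=\infty$ if $K=1$. Frequencies are {\em commensurate} if they are integer multiples of one positive number. If the elements of $\Omega$ are not commensurate, let the entries of $\varpi\in\dR^N$ be a basis of the additive group they generate, and define the {\em Diophantine exponent}
\begin{equation}\label{taustar}
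\tau^*:=\inf\Big\{\tau\ :\ \inf_{m\in\dZ^N\setminus\{0\}}|m|^\tau\,|m\cdot\varpi|>0\Big\}\,.
\end{equation}
It does not depend on the basis, and $1\le N-1\le\tau^*\le\infty$ by Dirichlet's theorem.

In the rest of this section, $C$ and $c$ are positive constants which may change from line to line. They may depend on $A,B,Q,R,\alpha$ and on fixed exponents, but not on the trajectory or on the time interval.

\subsection{Optimality Conditions}

For a function $p$ of class $H^1_{\rm loc}$ with values in $\dR^{n+1}$, put
\[
\cD p:=\dot p+\cA^Tp\,.
\]
We call $p$ a {\em feasible path} if $|\cB^Tp|\le\alpha$, and we call $\int|\cD p|^2$ its {\em energy}. Along any trajectory of Problem~(Paug),
\begin{equation}\label{parts}
d(p\cdot\xi)=\xi\cdot\cD p\,dt+\cB^Tp\,du\,.
\end{equation}
The pair $(\cB^T,-\cA^T)$ is observable. So, on each interval $J$ of length one,
\begin{equation}\label{obs}
\sup_J|p|\le C\Big(\sup_J|\cB^Tp|+\|\cD p\|_{L^2(J)}\Big)\,.
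\end{equation}
In particular, a feasible path of finite energy is bounded. Since $\xi\in L^2$, we can therefore integrate \eqref{parts} up to infinity, along times at which $\xi\to0$, without a boundary term.

Condition~\eqref{opt} below is the measure form of the condition on the adjoint variable in \cite{Kaya2020}. Duality of this kind goes back to Neustadt's work on impulsive control~\cite{Neustadt1964}.

\begin{lemma}[Optimality conditions]\label{lem:opt}
Let $\xi$ be the optimal trajectory from $\xi_0$.
\begin{itemize}
\item[(a)] Every feasible path $p$ of finite energy on $[0,\infty)$ satisfies $p(0)\cdot\xi_0\le V(\xi_0)+\frac12\int_0^\infty|\cD p|^2$.
\item[(b)] Let $p$ be an {\em adjoint variable}, i.e., a solution of $\cD p=-\xi$ with $p(0)\in\partial V(\xi_0)$, and let $\eta:=\cB^Tp$. Then
\begin{equation}\label{opt}
|\eta|\le\alpha\qquad\mbox{and}\qquad\eta\,du=-\alpha\,|du|\,.
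\end{equation}
\item[(c)] Let $p$ be an adjoint variable, and let $\tilde p$ be a feasible path of finite energy on $[t,\infty)$ with $\tilde p(t)=p(t)$. Then
\begin{equation}\label{vi}
\int_t^\infty\xi\cdot\cD(\tilde p-p)\le0\,,\qquad\mbox{and hence}\qquad E(t)\le\int_t^\infty|\cD\tilde p|^2\,.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{parts}, $p(0)\cdot\xi_0=-\int\xi\cdot\cD p-\int\cB^Tp\,du$. Now use $-\xi\cdot\cD p\le\frac12|\xi|^2+\frac12|\cD p|^2$.

(b) Let $w$ be a finite measure on $[0,T]$, and let $\zeta$ solve $d\zeta=\cA\zeta\,dt+\cB\,dw$ with $\zeta=0$ after time $T$. The cost of $\xi+\varepsilon\zeta$ is at least $V(\xi_0)+\varepsilon\,p(0)\cdot\zeta(0^-)$, and $p(0)\cdot\zeta(0^-)=\int\xi\cdot\zeta-\int\eta\,dw$ by \eqref{parts}. Writing $\|\cdot\|$ for the mass of a measure, we get
\[
\alpha\left(\|du+\varepsilon w\|-\|du\|\right)+\varepsilon\int\eta\,dw\ge-O(\varepsilon^2)\qquad\mbox{as }\varepsilon\to0^+.
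\]
Point masses of either sign give $|\eta|\le\alpha$. The choice $w=-du$ on $[0,T]$ gives $\int_{[0,T]}(\eta\,du+\alpha|du|)\le0$, which proves \eqref{opt}.

(c) Apply \eqref{parts} to the bounded function $\tilde p-p$ on $(t,\infty)$, and note that $(\cB^T\tilde p-\eta)\,du\ge0$ by \eqref{opt}. The second inequality follows from the first by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Envelopes of the Adjoint Variable}

By \eqref{vi}, the adjoint variable minimizes energy between the obstacles $\eta=\pm\alpha$. To compare it with other paths, we write it as a sum of modulated oscillations and a remainder.

Let $F:=-\cA^T$, and let $X_\omega$ be the complex generalized eigenspace of $F$ for $i\omega$, $\omega\in\Omega$. By observability, $X_\omega$ has a unique basis $v_{\omega,j}$, $0\le j<k_\omega$, with $\cB^T(F-i\omega)^lv_{\omega,j}=\delta_{lj}$. Then $(F-i\omega)v_{\omega,j}=v_{\omega,j-1}$, where $v_{\omega,-1}:=0$. For a complex scalar function $f$, define
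\[
(\Lambda_\omega f)(t):=e^{i\omega t}\sum_{j<k_\omega}f^{(j)}(t)\,v_{\omega,j}\,.
\]
Direct calculation gives
\begin{equation}\label{lift}
\cB^T\Lambda_\omega f=e^{i\omega t}f\,,\qquad
\cD\Lambda_\omega f=e^{i\omega t}f^{(k_\omega)}\,v_{\omega,k_\omega-1}\,,\qquad
\overline{\Lambda_\omega f}=\Lambda_{-\omega}\bar f\,.
\end{equation}
Let $\Pi$ be the spectral projection of $F$ for the eigenvalues off the imaginary axis.

\begin{lemma}[Envelopes]\label{lem:env}
Every feasible path of finite energy on $[0,\infty)$ can be written as
\begin{equation}\label{decomp}
p=\sum_{\omega\in\Omega}\Lambda_\omega f_\omega+r\,,\qquad r(0)=\Pi\,p(0)\,,
\end{equation}
where, for all $t\ge0$ and all intervals $J\subset[0,\infty)$ of length one,
\begin{gather}
|f_\omega^{(k_\omega)}|+|\cD r|\le C\,(|r|+|\cD p|)\,,\qquad
\sup_J|r|^2\le C\int_J\left(|r|^2+|\cD p|^2\right), \label{r1}\\
\int_t^\infty|r|^2\le C\Big(|r(t)|^2+\int_t^\infty|\cD p|^2\Big)\,. \label{r2}
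\end{gather}
\end{lemma}
\begin{proof}
The vector $v_{\omega,k_\omega-1}$ is cyclic for $F$ on $X_\omega$. By pole placement, there is a linear functional $\ell_\omega$, vanishing on the other spectral subspaces, such that $F-v_{\omega,k_\omega-1}\ell_\omega$ is exponentially stable on $X_\omega$. Let $G:=F-\sum_\omega v_{\omega,k_\omega-1}\ell_\omega$, and define $r$ by $\dot r=Gr+\cD p$, $r(0)=\Pi p(0)$. Then
\[
\cD(p-r)=\sum_\omega\ell_\omega(r)\,v_{\omega,k_\omega-1}\,.
\]
So $\Pi r=\Pi p$, and the $X_\omega$-component of $p-r$ is $\Lambda_\omega f_\omega$, with $f_\omega^{(k_\omega)}=e^{-i\omega t}\ell_\omega(r)$. This gives \eqref{decomp} and \eqref{r1}.

The function $r$ is bounded: $\Pi r$ by \eqref{obs}, and the other components by stability. Since $G$ has no imaginary eigenvalue, there is a Hermitian matrix $H$ with $G^*H+HG\ge I$. Then $(r^*Hr)'\ge\frac12|r|^2-C|\cD p|^2$. Integration shows first that $r\in L^2$, and then that \eqref{r2} holds.
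\end{proof}

We call $z(t)=\sum_{\omega\in\Omega}a_\omega e^{i\omega t}$, with complex constants $a_\omega$, a {\em steady signal} if $|z|\le\alpha$ on all of $\dR$. Steady signals give feasible paths of zero energy. The rate of decay depends on how close $\eta$ must be to such a signal, once it has stayed between the obstacles for a long time.

\subsection{Upper Estimates}

In this subsection $|\xi_0|\le1$, and $p$ is an adjoint variable, written as in \eqref{decomp}. For a window $I=[t,t+L]$ with $L\ge1$, put
\[
S(t):=\int_t^\infty\left(|\xi|^2+|r|^2\right),\qquad D:=S(t)-S(t+L)\,.
\]
Since $E(0)\le2V(\xi_0)\le C$, the estimates \eqref{obs}, \eqref{r1} and \eqref{r2} show that $S$, $p$, $r$ and the $f_\omega$ are bounded by $C$. Moreover,
\begin{equation}\label{window}
\sup_I|r|+\|\cD r\|_{L^2(I)}+\|f_\omega^{(k_\omega)}\|_{L^2(I)}\le C\sqrt D\,.
\end{equation}
A {\em cutoff} for $I$ is a smooth function $\chi$ with values in $[0,1]$, equal to $1$ up to time $t$ and to $0$ from time $t+L$ on, with $|\chi^{(j)}|\le CL^{-j}$ for $j\le K$.

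\begin{lemma}[Comparison with a steady signal]\label{lem:cut}
For every steady signal $z$, with coefficients $a_\omega$,
\[
S(t)\le C\Big(D+\sum_{\omega\in\Omega}L^{1-2k_\omega}\sup_I|f_\omega-a_\omega|^2\Big)\,.
\]
\end{lemma}
\begin{proof}
With a cutoff $\chi$ for $I$, let
\[
\tilde p:=\re\Big[\sum_\omega\Lambda_\omega\big(a_\omega+\chi\,(f_\omega-a_\omega)\big)+\chi\,r\Big]\,.
\]
Then $\tilde p(t)=p(t)$, and $\cB^T\tilde p=\chi\eta+(1-\chi)\re z$ by \eqref{lift}. So $\tilde p$ is feasible. Also $\cD\tilde p=0$ after time $t+L$. The Leibniz rule and the interpolation inequality for intermediate derivatives on $I$ give
\[
\big\|(\chi\,(f_\omega-a_\omega))^{(k_\omega)}\big\|_{L^2(I)}\le C\Big(\|f_\omega^{(k_\omega)}\|_{L^2(I)}+L^{-k_\omega}\|f_\omega-a_\omega\|_{L^2(I)}\Big)\,.
\]
By \eqref{vi} and \eqref{window}, $E(t)$ satisfies the stated bound. By \eqref{r2} and \eqref{window}, $S(t)\le C(D+E(t))$.
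\end{proof}

We combine Lemma~\ref{lem:cut} with Widman's hole-filling argument~\cite{Widman1971}. Let $\gamma>0$ and suppose that
\begin{equation}\label{hole}
S(t)\le C_1\,(D+L^{-\gamma})\qquad\mbox{for all }t\ge0\mbox{ and }L\ge L_0\,,
\end{equation}
with $C_1>1$ and $L_0$ independent of the trajectory. Then $S(t+L)\le\vartheta S(t)+L^{-\gamma}$, where $\vartheta:=1-1/C_1$. Take $L=\varepsilon t$, with $\varepsilon>0$ so small that $\vartheta':=\vartheta(1+\varepsilon)^\gamma<1$. For large $t$, the function $\phi(t):=t^\gamma S(t)$ satisfies $\phi((1+\varepsilon)t)\le\vartheta'\phi(t)+C$, and so it is bounded. Thus \eqref{hole} implies $\cE(t)=O(t^{-\gamma})$.

\begin{lemma}[Upper estimates]\label{lem:upper}\
\begin{itemize}
\item[(a)] One always has $\cE(t)=O(1/t)$.
\item[(b)] If $K=1$ and the frequencies are commensurate, then $\cE(t)\le Ce^{-ct}$.
\item[(c)] Let $\varpi\in\dR^N$ have rationally independent entries, and let every simple frequency be of the form $m\cdot\varpi$ with $m\in\dZ^N$. Suppose that, for some $\tau\ge0$,
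\begin{equation}\label{dioph}
|\omega-m\cdot\varpi|\ge c\,(1+|m|)^{-\tau}\qquad\mbox{whenever }\omega\in\Omega\,,\ m\in\dZ^N,\ \omega\ne m\cdot\varpi\,.
\end{equation}
Then $\cE(t)=O(t^{1-2\beta})$ for every real $\beta$ with $1<\beta\le k$ and $(\beta-1)K\tau<2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:cut} with $z=0$ gives \eqref{hole} with $\gamma=1$.

(b) Fix a common period $L\ge1$ of the functions $e^{i\omega s}$, and let $z_0(s):=\sum_\omega f_\omega(t)e^{i\omega s}$. By \eqref{window}, $|f_\omega-f_\omega(t)|$ and $|\eta-z_0|$ are at most $C\sqrt D$ on $I$. By periodicity, $|z_0|\le\alpha+C\sqrt D$ on $\dR$. Lemma~\ref{lem:cut} with $z=\alpha z_0/(\alpha+C\sqrt D)$ gives $S(t)\le CD$. Hence $S(t+L)\le\vartheta S(t)$ for some $\vartheta<1$.

(c) We obtain a steady signal by averaging $\eta$ against a nonnegative kernel. The Fourier argument is akin to the one used for ergodization times in \cite{BouGolWen1998}. Let $L$ be large and $M:=\lceil L^{(\beta-1)/2}\rceil$.

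{\em Small divisors.} By \eqref{dioph}, and since $0\in\Omega$, there is $\Delta=cM^{-\tau}\le1$ with the following property. The numbers $m\cdot\varpi$ with $|m|_\infty\le M$ are at least $\Delta$ apart, and the distance of each of them from each frequency is zero or at least $\Delta$. With $\varepsilon:=1-(\beta-1)K\tau/2>0$, we have
\begin{equation}\label{Delta}
\Delta^{-1}\le\Delta^{-K}\le CL^{1-\varepsilon}\,.
\end{equation}

{\em The kernel.} For $l\in\dZ^N$, let $g_l:=\max\{\frac12-|l|_\infty/M,\,0\}$. Define the Jackson-type kernel
\[
\Phi(\theta):=\Big|\sum_lg_le^{il\cdot\theta}\Big|^2\Big/\sum_lg_l^2=\sum_{|m|_\infty\le M}\kappa_me^{im\cdot\theta}\,.
\]
Then $\Phi\ge0$, $0\le\kappa_m\le1$, and
\begin{equation}\label{kappa}
1-\kappa_m=\frac12\sum_l(g_{l+m}-g_l)^2\Big/\sum_lg_l^2\le C\,|m|^2M^{-2}\,.
\end{equation}
Let $w(s):=L^{-1}w_1((s-t)/L)$, where $w_1$ is a fixed smooth probability density with compact support in $(0,1)$.

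{\em Oscillatory integrals.} Fix an integer $J\ge\max\{K,2\}$ with $\varepsilon J\ge\beta-1$. We claim that
\begin{equation}\label{osc}
\Big|\int w(s)f_\omega(s)\,e^{i\nu s}\,ds\Big|\le C\left(|\nu|^{-k_\omega}\sqrt{D/L}+(L|\nu|)^{-J}\right)\qquad\mbox{if }L|\nu|\ge1\,.
\end{equation}
Let $T_\omega$ be the Taylor polynomial of $f_\omega$ at $t$, of degree $k_\omega-1$. By \eqref{window},
\[
\big\|(w\,(f_\omega-T_\omega))^{(k_\omega)}\big\|_{L^1}\le C\sqrt{D/L}\,,\qquad
\sup_I|T_\omega|\le C\left(1+L^{k_\omega-1/2}\sqrt D\right).
\]
Since $T_\omega$ has bounded degree, $\|(wT_\omega)^{(J)}\|_{L^1}\le CL^{-J}\sup_I|T_\omega|$. Integrating by parts $k_\omega$ times for $f_\omega-T_\omega$, and $J$ times for $T_\omega$, proves \eqref{osc}.

{\em The steady signal.} For $\sigma\in\dR$, let $W(s):=w(s)\,\Phi((\sigma-s)\varpi)\ge0$. By \eqref{lift} and \eqref{decomp},
\[
\int\eta\,W=\int(\cB^Tr)\,W+\sum_{\omega,m}\kappa_m\,e^{i\sigma m\cdot\varpi}\int w(s)f_\omega(s)\,e^{i(\omega-m\cdot\varpi)s}\,ds\,.
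\]
The terms with $\omega=m\cdot\varpi$ add up to
\[
z_0(\sigma):=\sum_{\omega=m\cdot\varpi}\kappa_m\Big(\int wf_\omega\Big)e^{i\omega\sigma}\,.
\]
Put $\delta:=\sqrt{LD}+L^{1-\beta}$. By \eqref{osc}, the separation property and \eqref{Delta}, the moduli of the other terms of the double sum add up to at most
\[
C\left(\Delta^{-K}\log(2M)\sqrt{D/L}+(L\Delta)^{-J}\right)\le C\delta\,.
\]
In the same way, $\int W\le1+C(L\Delta)^{-J}\le1+CL^{1-\beta}$. Since $|\eta|\le\alpha$ and $|r|\le C\sqrt D$ on $I$, we conclude that $|z_0(\sigma)|\le\alpha+C\delta$ for every real $\sigma$. So $z:=\alpha z_0/(\alpha+C\delta)$ is a steady signal.

Its coefficients are bounded by $C$. If $\omega$ is simple, then $f_\omega$ varies by at most $C\sqrt{LD}$ on $I$, and \eqref{kappa} gives $\sup_I|f_\omega-a_\omega|\le C\delta$. If $\omega$ is multiple, then $L^{1-2k_\omega}\le L^{1-2\beta}$. Lemma~\ref{lem:cut} now gives
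\[
S(t)\le C\left(D+\delta^2/L+L^{1-2\beta}\right)\le C\left(D+L^{1-2\beta}\right),
\]
which is \eqref{hole} with $\gamma=2\beta-1$.
\end{proof}

\subsection{Lower Estimates}

To find slow trajectories, we prescribe the initial adjoint variable instead of the initial state. A {\em trial path} on $[0,2L]$ is a real function $\hat p=\sum_\omega\Lambda_\omega\hat f_\omega$, with smooth $\hat f_\omega$, such that
\[
\max_{[0,2L]}|\cB^T\hat p|<\alpha\qquad\mbox{and}\qquad\hat E:=\int_0^{2L}|\cD\hat p|^2\le\frac1L\,.
\]

\begin{lemma}[Trial paths]\label{lem:trial}
There is $L_0$ such that the following hold for every trial path with $L\ge L_0$.
\begin{itemize}
\item[(a)] Some optimal trajectory has an adjoint variable with $p(0)=\hat p(0)$. It satisfies $E(0)\le1$, $E(t)\le\cE(t-1)$ for $t\ge1$, and
\begin{equation}\label{total}
E(0)\le C\left(\hat E+\cE(L-1)\right).
\end{equation}
\item[(b)] If $\cE(t)=O(t^{1-2\beta})$ with $\beta>1$, then there is a steady signal such that
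\begin{equation}\label{close}
|a_\omega-\hat f_\omega(0)|\le C\left((L\hat E)^{1/2}+L^{1-\beta}\right)\qquad\mbox{for every simple }\omega\,.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\chi$ be a cutoff for $[L,2L]$. By \eqref{obs}, $\chi\hat p$ is a feasible path on $[0,\infty)$ with energy at most $C/L$. It stays feasible when multiplied by some $\lambda>1$. So Lemma~\ref{lem:opt}(a) gives
\[
V(\xi_0)-\hat p(0)\cdot\xi_0\ge(1-1/\lambda)\,V(\xi_0)-\mbox{const}\qquad\mbox{for all }\xi_0\,.
\]
The left-hand side therefore has a minimizer $\xi_0$, and $\hat p(0)\in\partial V(\xi_0)$. Take the optimal trajectory from this $\xi_0$. By \eqref{vi}, $E(0)\le C/L\le1$. Hence $|\xi(s)|\le1$ for some $s\in[0,1]$, which gives $E(t)\le\cE(t-1)$.

Write $p$ as in \eqref{decomp}. Here $r(0)=0$, and the derivatives of $\hat f_\omega-f_\omega$ of order less than $k_\omega$ vanish at $0$. Define
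\[
\tilde p:=p+\re\Big[\sum_\omega\Lambda_\omega\big(\chi\,(\hat f_\omega-f_\omega)\big)-\chi\,r\Big]\,.
\]
This path equals $\hat p$ on $[0,L]$ and $p$ on $[2L,\infty)$. It is feasible, since $\cB^T\tilde p=\chi\,\cB^T\hat p+(1-\chi)\eta$. By \eqref{lift}, \eqref{r1}, \eqref{r2} and Taylor's formula at $0$, the energy of $\tilde p-p$ is at most $C(E(0)+\hat E)$. Splitting the first integral in \eqref{vi} at $L$, we obtain
\[
E(0)-E(L)\le\big(E(0)\,\hat E\big)^{1/2}+C\,E(L)^{1/2}\big(E(0)+\hat E\big)^{1/2}\,.
\]
Young's inequality gives $E(0)\le C(\hat E+E(L))$, and \eqref{total} follows.

(b) Apply the Cauchy--Schwarz inequality on $[0,L]$ and on the intervals $[2^jL,2^{j+1}L]$. By (a), $\int_0^\infty|\xi|$ is bounded by the right-hand side of \eqref{close}. For simple $\omega$, write the $X_\omega$-component of $p$ as $g_\omega(t)e^{i\omega t}v_{\omega,0}$. Then $g_\omega(0)=\hat f_\omega(0)$ and $|\dot g_\omega|\le C|\xi|$. So $g_\omega(t)$ tends to a limit $a_\omega$ satisfying \eqref{close}.

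Choose $t_j\to\infty$ such that $e^{i\omega t_j}\to1$ for every $\omega\in\Omega$ and $p(t_j)$ converges, say to $p_\infty$. Since $p$ has finite energy, $p(t_j+s)\to e^{sF}p_\infty$ for every real $s$. The limit is feasible and bounded on $\dR$, so it is a combination of the functions $e^{i\omega s}v_{\omega,0}$. Hence $\cB^Te^{sF}p_\infty$ is a steady signal, and its coefficients at the simple frequencies are the $a_\omega$.
\end{proof}

We use three trial paths. The first drifts slowly towards an obstacle. The second oscillates with too large an amplitude, but its phases do not line up for a long time. In the third, a multiple frequency imitates a high harmonic of the simple ones and flattens their peaks.

\begin{lemma}[Lower estimates]\label{lem:lower}\
\begin{itemize}
\item[(a)] If $K\ge2$, then $\cE(t)\ge c\,t^{1-2k}$ for all large $t$.
\end{itemize}
Suppose now that $\cE(t)=O(t^{1-2\beta})$ with $\beta>1$.
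\begin{itemize}
\item[(b)] If $K=1$ and the frequencies are not commensurate, then $\tau^*\le2/(\beta-1)$.
\item[(c)] Let $K\ge2$, $d\ge2$, and let the positive frequencies be rationally independent. Let $\varpi=(\omega_1,\ldots,\omega_d)$ list the simple ones, and let $\omega_*\in\Omega$ have multiplicity $K$. Then
\[
|m\cdot\varpi-\omega_*|^{K(\beta-1)}\ge c\,|m|^{-2}\qquad\mbox{for all }m\in\dZ^d\mbox{ with }m_1+\cdots+m_d\mbox{ odd}\,.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $\omega$ with $k_\omega=k$, and let $\hat p:=\re\Lambda_\omega f$, where $f(t):=\frac\alpha2\,(t/(2L))^{k-1}$. This is a trial path, and $\cD\hat p=0$ on $[0,\infty)$. The adjoint variable $p$ of Lemma~\ref{lem:trial}(a) is bounded independently of $L$, by \eqref{obs}. The $X_\omega$-component of $\hat p(\lambda L)$ has norm at least $c\lambda^{k-1}$. So, for a large $\lambda$ independent of $L$, the $X_\omega$-component of $(\hat p-p)(\lambda L)$ has norm at least $1$. By variation of constants on $X_\omega$, this norm is at most $CL^{k-1/2}E(0)^{1/2}$. Now \eqref{total} gives $\cE(L-1)\ge cL^{1-2k}$.

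(b) Let $\varpi$ be as in \eqref{taustar}, and write $\omega=m_\omega\cdot\varpi$ for $\omega\in\Omega$. The function $Z(\theta):=\sum_\omega e^{im_\omega\cdot\theta}$ is real. With $N_0:=\#\Omega$, and since $0\in\Omega$,
\[
Z(\theta)\ge2-N_0\qquad\mbox{and}\qquad N_0-Z(\theta)=\frac12\sum_\omega|1-e^{im_\omega\cdot\theta}|^2\,.
\]
Every nonzero $m\in\dZ^N$ is an integer combination of the $m_\omega$ with coefficients of size $O(|m|)$. Therefore
\begin{equation}\label{gap}
|1-e^{im\cdot\theta}|^2\le C\,|m|^2\,(N_0-Z(\theta))\,.
\end{equation}
Suppose that $\nu:=m\cdot\varpi$ is so small that $L:=1/(2|\nu|)\ge L_0$. Let $\theta(t):=(t+\pi/\nu)\,\varpi$. On $[0,2L]$ we have $|m\cdot\theta(t)-\pi|\le1$. Hence \eqref{gap} gives $|Z(\theta(t))|\le N_0-2c_1|m|^{-2}$ there, for some $c_1\in(0,1]$ independent of $m$.

The constants $\hat f_\omega:=\alpha\,e^{i\omega\pi/\nu}/(N_0-c_1|m|^{-2})$ thus define a trial path with $\hat E=0$. The signal $\sum_\omega\hat f_\omega e^{i\omega t}$ is at least $\alpha+c|m|^{-2}$ at $t=-\pi/\nu$. By Lemma~\ref{lem:trial}(b), it is within $CL^{1-\beta}$ of a steady signal on all of $\dR$. So $|m|^{-2}\le C|\nu|^{\beta-1}$. After increasing $C$, this also holds when $\nu$ is not small.

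(c) Let $\gamma:=|m|^{-2}$ and $Z(\theta):=\sum_{j=1}^d\cos\theta_j-\gamma\cos(m\cdot\theta)$. From $|1-e^{im\cdot\theta}|\le\sum_j|m_j|\,|1-e^{i\theta_j}|$ and the Cauchy--Schwarz inequality,
\[
1-\cos(m\cdot\theta)\le|m|^2\sum_j(1-\cos\theta_j)\,,
\]
which says that $Z\le d-\gamma$. Adding $\pi$ to every $\theta_j$ changes the sign of $Z$, because $m$ has odd sum. Hence $|Z|\le d-\gamma$.

Let $\nu:=m\cdot\varpi-\omega_*$, which is nonzero by independence. Put $\lambda:=\alpha/(d-\gamma/2)$ and
\[
\hat p:=\lambda\re\Big[\sum_{j=1}^d\Lambda_{\omega_j}1-\gamma\,\Lambda_{\omega_*}e^{i\nu t}\Big]\,,\qquad L:=\varepsilon\,|\nu|^{-K}\,,
\]
with a small $\varepsilon>0$ to be fixed independently of $m$. Then $\cB^T\hat p=\lambda Z(t\varpi)$ and $\hat E\le C\gamma^2\nu^{2K}L=C\gamma^2\varepsilon^2/L$. So $\hat p$ is a trial path. As in (b), we may assume that $\nu$ is so small that $L\ge L_0$.

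Lemma~\ref{lem:trial}(b) gives a steady signal $z$ with $|a_{\pm\omega_j}-\lambda/2|\le C(\varepsilon\gamma+L^{1-\beta})$. Let $a:=\sum_j(a_{\omega_j}+a_{-\omega_j})$, and let $a'$ be the sum of the other coefficients. By Kronecker's theorem, both $a'+a$ and $a'-a$ are limits of values of $z$. Thus $|a|\le\alpha$, and
\[
\frac{\alpha\gamma}{2d}\le\lambda d-\alpha\le C\left(\varepsilon\gamma+L^{1-\beta}\right).
\]
For $\varepsilon$ small enough this yields $\gamma\le CL^{1-\beta}$, as required.
\end{proof}

\subsection{Asymptotic Behaviour (as \boldmath$t\to\infty$)}

It remains to record two standard metric facts, which make the estimates meet.

\begin{lemma}[Typical frequencies]\label{lem:metric}
Fix the number of positive frequencies and all the multiplicities, with $d\ge2$. Let $\varpi=(\omega_1,\ldots,\omega_d)$ list the simple positive frequencies. For Lebesgue-almost every vector of positive frequencies, its entries are rationally independent and the following hold.
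\begin{itemize}
\item[(a)] Condition \eqref{dioph} is satisfied for every $\tau>d-1$.
\item[(b)] If $0<\tau<d-1$ and $\omega_*\in\Omega$, then for arbitrarily large $M$ there is $m\in\dZ^d$ with odd sum, $|m|\le CM$ and $|m\cdot\varpi-\omega_*|\le CM^{-\tau}$.
\end{itemize}
\end{lemma}
\begin{proof}
It is enough to treat rational $\tau$.

(a) For $|m|\ge2$, the part of a bounded box on which $|\omega-m\cdot\varpi|<|m|^{-\tau}$ has measure $O(|m|^{-\tau-1})$. This is summable over $\dZ^d$, so the Borel--Cantelli lemma applies.

(b) Let $y:=(\omega_j/\omega_d)_{j<d}$, and consider the $M^{d-1}$ points $l\cdot y$ modulo $1$, $l\in\{1,\ldots,M\}^{d-1}$. By the Erd\H{o}s--Tur\'an inequality \cite[Chapter~2]{KuiNie1974}, their discrepancy is at most
\[
CM^{1-d}\Big(1+\sum_{h=1}^{M^{d-1}}\frac1h\,\Big|\sum_le^{2\pi ih\,l\cdot y}\Big|\Big)\,.
\]
The inner sum is a product of $d-1$ geometric sums, each of mean modulus $O(\log M)$. So the mean discrepancy over a unit cube of values of $y$ is $O(M^{1-d}\log^dM)$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $y$ the discrepancy is at most $M^{-\tau}$ whenever $M$ is a large power of $2$. Then there are $l$ and an integer $j$ with $|l\cdot y+j+\frac12-\omega_*/(2\omega_d)|\le M^{-\tau}$. Take $m:=(2l,\,2j+1)$.
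\end{proof}

\begin{theorem}[Decay rates for Problem~(Ptv)]\label{thm:main}
Let $(A,B)$ be a controllable single-input pair, and let $Q>0$, $R>0$ and $\alpha>0$. Then $\cE(t)=O(1/t)$, and the following hold.
\begin{itemize}
\item[(i)] $\cE$ decays exponentially if and only if all frequencies are simple and commensurate.
\item[(ii)] If $K\ge2$ and the simple frequencies are commensurate, as they are when $d\le1$, then
\[
c\,t^{1-2k}\le\cE(t)\le C\,t^{1-2k}\qquad\mbox{for all large }t\,.
\]
In particular, $\beta^*=k$.
\item[(iii)] If $K=1$ and the frequencies are not commensurate, then $\beta^*=1+2/\tau^*$.
\item[(iv)] Fix the number of positive frequencies and all the multiplicities, with $d\ge2$. If the vector of positive frequencies lies outside a certain set of Lebesgue measure zero, which depends only on these data, then
\[
\beta^*=1+\frac{2}{K\,(d-1)}\,.
\]
\end{itemize}
\end{theorem}
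\begin{proof}
The bound $O(1/t)$ is Lemma~\ref{lem:upper}(a).

(ii) Choose a number $\varpi>0$ of which all simple frequencies are integer multiples. Then \eqref{dioph} holds with $N=1$ and $\tau=0$. Apply Lemma~\ref{lem:upper}(c) with $\beta=k$, and Lemma~\ref{lem:lower}(a).

(iii) With $\varpi$ as in \eqref{taustar}, condition \eqref{dioph} holds for every $\tau>\tau^*$. So Lemma~\ref{lem:upper} gives $\beta^*\ge1+2/\tau^*$, by its part (a) if $\tau^*=\infty$. Lemma~\ref{lem:lower}(b) gives the reverse inequality.

(i) Sufficiency is Lemma~\ref{lem:upper}(b). If $K\ge2$, then Lemma~\ref{lem:lower}(a) excludes exponential decay. If $K=1$ and the frequencies are not commensurate, then $\beta^*\le3$ by (iii).

(iv) Take frequencies as in Lemma~\ref{lem:metric}. If $K=1$, then $\tau^*=d-1$ and (iii) applies. If $K\ge2$, the stated value is at most $2\le k$. So it is a lower bound for $\beta^*$, by Lemmas~\ref{lem:upper}(c) and \ref{lem:metric}(a). Conversely, let $\cE(t)=O(t^{1-2\beta})$ with $\beta>1$, and let $0<\tau<d-1$. Lemmas~\ref{lem:lower}(c) and \ref{lem:metric}(b) give $M^{-2}\le CM^{-\tau K(\beta-1)}$ for arbitrarily large $M$. Hence $\tau K(\beta-1)\le2$, and we let $\tau\to d-1$.
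\end{proof}

\begin{remark}\rm
None of these exponents depends on $Q$, $R$ or $\alpha$. A single integrator in the plant makes the frequency $0$ multiple, and so destroys exponential decay for every $\alpha>0$. As an illustration, consider a structure with $d$ undamped vibration modes, whose frequencies are typical in the sense of (iv). A rigid-body mode, i.e., a double integrator, gives $k=K=3$. The values of $\beta^*$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $d\le1$ & $d=2$ & $d=3$ & $d=4$\\ \hline
without a rigid-body mode & exponential & $3$ & $2$ & $5/3$\\
with a rigid-body mode & $3$ & $5/3$ & $4/3$ & $11/9$
\end{tabular}
\end{center}
Two vibration modes whose frequency ratio is a Liouville number give $\beta^*=1$, by (iii). So the power in the general bound $O(1/t)$ cannot be improved.
\proofbox
\end{remark}

\section{An Example}
\label{sec:example}

Theorem~\ref{thm:main} concerns the worst initial state, which may depend on $t$. For the double integrator with $Q=\diag(q_1,q_2)$, we now describe individual trajectories. Constants in this section may depend on the trajectory.

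Write $y:=x_1$ and $(\lambda_1,\lambda_2,\eta):=\Sigma p$. The equation $\cD p=-\xi$ reads
\begin{equation}\label{adj}
\dot\lambda_1=-q_1x_1\,,\qquad\dot\lambda_2=-\lambda_1-q_2x_2\,,\qquad\dot\eta=-\lambda_2-Ru\,.
\end{equation}
With $P$ as in \eqref{P}, this gives, in the sense of distributions,
\begin{equation}\label{eta3}
\eta'''=-P(d/dt)\,y\,.
\end{equation}

Since $u$ has bounded variation and $\xi\in L^2$, we have $\xi(t)\to0$. As in the proof of Lemma~\ref{lem:trial}(b), every limit of translates of $p$ solves $\cD p=0$ and is bounded on $\dR$. Such a solution has $\lambda_1=\lambda_2=0$. Hence $\lambda_1$, $\lambda_2$ and $\dot\eta$ tend to zero.

The control is continuous for $t>0$. Indeed, an upward jump of $u$ could occur only at a minimum of $\eta$, by \eqref{opt}, and it would make $\dot\eta$ jump downward, by \eqref{adj}. Downward jumps are excluded in the same way. So $\eta$ is $C^1$, and $\dot\eta=0$ at every $t>0$ where $|\eta|=\alpha$.

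Over long time scales only the term $q_1y$ in \eqref{eta3} matters. This leads to the limit system
\begin{equation}\label{limit}
H'''=-Y\,,\qquad|H|\le1\,,\qquad H\,Y'''=-|Y'''|\qquad\mbox{on }(0,\infty)\,,
\end{equation}
where we require that $Y\in L^2$ and that $Y''$ have bounded variation. It has a self-similar spline solution. Splines of this kind are familiar from Fuller's problem~\cite{ZelBor1994} and from sharp inequalities for derivatives~\cite{Magaril1983}; our concern is to show that this one attracts the solutions of Problem~(Ptv).

Let $\rho=2.2966\ldots$ be the larger solution of $\rho+\rho^{-1}=1+\sqrt3$, so that $\rho^4-2\rho^3-2\rho+1=0$. Put
\[
g(s):=s\,(s-1)\left(s^2-(1+\rho-\rho^{-1})\,s+\rho\right),\qquad\kappa:=\frac{120}{3+5\sqrt3}\,.
\]
Define
\[
H_*(s):=1+\kappa\int_0^sg\ \ \mbox{on }[0,1]\,,\qquad H_*(1+\rho s):=-H_*(s)\ \ \mbox{for }s>0\,,\qquad Y_*:=-H_*'''\,.
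\]

\begin{lemma}[The limit system]\label{lem:limit}
The pair $(H_*,Y_*)$ solves \eqref{limit}. One has $|H_*|=1$ only at the knots $0,\,1,\,1+\rho,\ldots$, where the signs of $H_*$ alternate, and $Y_*''$ jumps at every positive knot. Any solution of \eqref{limit} with $H(0)=1$ and $H'(0)=0$ is of the form $H(s)=H_*(\theta s)$ with $\theta\ge0$.
\end{lemma}
\begin{proof}
Write $\mu:=1/\rho$. The values of $(g,g',g'',g''')$ at $0$ and at $1$ are, respectively,
\[
\big(0,\ -\rho,\ 2(1+2\rho-\mu),\ -6(2+\rho-\mu)\big)\quad\mbox{and}\quad\big(0,\ \mu,\ 2(1-\rho+2\mu),\ 6(2-\rho+\mu)\big)\,.
\]
Using $\mu^4-2\mu^3-2\mu+1=0$, one checks that $g^{(i)}(1)=-\mu^{i+1}g^{(i)}(0)$ for $i=0,\ldots,3$. Also $\int_0^1g=\frac1{30}-\frac1{12}(\rho+\mu)=-2/\kappa$. So $H_*(1)=-1$ and $H_*$ is $C^4$.

The quadratic factor of $g$ decreases on $[0,1]$ to the value $\mu>0$. Hence $H_*$ is strictly decreasing there. On the $i$th interval between knots, $i=0,1,\ldots$, we have $Y_*''=-24\kappa\,(-\rho^{-5})^i$. So $Y_*''$ has bounded variation, and jumps upward where $H_*=-1$ and downward where $H_*=1$. Since $Y_*(s)=O(s^{-3})$, this proves \eqref{limit}.

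Next, let $(h,v)$ be the difference of two solutions with the same values of $H,H',H''$ at $0$. By \eqref{limit}, $h\,v'''\le0$. Therefore
\[
(h\,v''-h'v'+h''v)'=h\,v'''+h'''v\le-v^2\,.
\]
The expression in parentheses vanishes at $0$. It tends to zero at infinity, because $v,v',v''\to0$ while $h,h',h''$ are bounded. Hence $v=0$ and $h=0$.

Finally, if $H(0)=1$ and $H'(0)=0$, then $H''(0)\le0$. Since $H_*''(0)<0$, the solution $(H_*(\theta s),\theta^3Y_*(\theta s))$ has the same three initial values for some $\theta\ge0$.
\end{proof}

\begin{theorem}[Fuller's phenomenon at infinity]\label{thm:double}
Consider Problem~(Ptv) for the double integrator, with $Q=\diag(q_1,q_2)$ and $q_1,q_2,R,\alpha>0$.
\begin{itemize}
\item[(i)] If $q_2^2<4q_1R$ and $x_0\ne0$, then the optimal control is not monotone on any interval $[T,\infty)$.
\item[(ii)] Suppose that the optimal control is not monotone on any interval $[T,\infty)$. Then there are times $a_1<b_1\le a_2<b_2\le\cdots$ such that $u$ equals a constant $\bar u_j$ on $[a_j,b_j]$ and is monotone on $[b_j,a_{j+1}]$. With $L_j:=b_j-a_j$, as $j\to\infty$,
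\[
\frac{a_{j+1}}{a_j}\to\rho\,,\qquad\frac{L_{j+1}}{L_j}\to\rho\,,\qquad\frac{a_{j+1}-b_j}{L_j}\to0\,,\qquad\frac{\bar u_{j+1}}{\bar u_j}\to-\rho^{-5}\,.
\]
Moreover,
\begin{equation}\label{limsup}
\limsup_{t\to\infty}\,t^3\,|x_1(t)|=\frac{\alpha}{q_1}\,\max_{0\le s\le1}\Big(s+\frac1{\rho-1}\Big)^3|Y_*(s)|\in(0,\infty)\,.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) We show first that the trajectory does not reach the origin and stay there. Suppose that $\xi=0$ on $[T,\infty)$. Then $\lambda:=(\lambda_1,\lambda_2)$ vanishes there too, by \eqref{adj} and since $\lambda\to0$. For $0<t<T$, let $t'$ be the first time in $[t,T]$ with $|\eta|=\alpha$, or $T$ if there is none. Then $Ru(t)=Ru(t')=-\lambda_2(t')$, so $R\,|u(t)|\le\sup_{[t,T]}|\lambda_2|$. Gronwall's inequality, applied backward from $T$ to $(x,\lambda)$, gives $x_0=0$, a contradiction.

Now suppose that $u$ is eventually monotone, say nonincreasing. Since $\xi\to0$ and $\xi$ is not eventually zero, we have $u>0$, $x_2<0$ and $y>0$ for large $t$. Also $u$ is not eventually constant, so $\eta=\alpha$ at arbitrarily late times, by \eqref{opt}.

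The zeros of $P$ are $\pm a\pm ib$, with $b>0$. Let $\varphi_\pm(t):=e^{\pm at}\sin bt$ on $[0,\pi/b]$, and zero elsewhere. Then
\[
\big((d/dt\mp a)^2+b^2\big)\varphi_\pm=b\,\big(\delta_0+e^{\pm a\pi/b}\delta_{\pi/b}\big)\,.
\]
Let $\varphi\ge0$ be the convolution $\varphi_+*\varphi_-$, normalized to have integral one. Then $P(d/dt)\varphi$ is a nonzero nonnegative measure. By \eqref{eta3}, the bounded function $\psi:=\varphi*\eta$ satisfies $\psi'''<0$ for large $t$. Boundedness forces $\psi''>0$ and then $\psi'<0$ there. Since $\psi\le\alpha$, the limit of $\psi$ is less than $\alpha$. But $\eta-\psi\to0$, because $\dot\eta\to0$. This contradicts $\eta=\alpha$ at arbitrarily late times.

(ii) By \eqref{opt}, $\eta$ takes both values $\pm\alpha$ at arbitrarily late times. Let $(a_j,b_j)$, with $a_j>0$, be the successive intervals on which $|\eta|<\alpha$ and whose ends carry opposite values $\eta(a_j)=-\eta(b_j)=\sigma_j\alpha$, $\sigma_j=\pm1$. The signs $\sigma_j$ alternate. By \eqref{opt}, $u$ is constant on these intervals and monotone between them. Since $\dot\eta\to0$, we have $L_j\to\infty$. Define
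\[
h_j(s):=\frac{\sigma_j}{\alpha}\,\eta(a_j+L_js)\,,\qquad y_j(s):=\frac{\sigma_j\,q_1L_j^3}{\alpha}\,y(a_j+L_js)\,,\qquad s\ge0\,.
\]
Then $|h_j|\le1$ and $h_jy_j'''=-|y_j'''|$. Equation~\eqref{eta3} becomes
\begin{equation}\label{scaled}
\Big(h_j+\frac{R}{q_1L_j^4}\,y_j'\Big)'''=-y_j+\frac{q_2}{q_1L_j^2}\,y_j''\,.
\end{equation}

{\em Compactness.} For large $j$ we have $|\xi(a_j)|\le1$. So Theorem~\ref{thm:main}(ii), with $k=3$, gives $\int_{1/2}^\infty y_j^2\le C$. On $[0,1]$, $y_j$ and $h_j$ are polynomials of degrees at most two and five. Their coefficients are therefore bounded, and $y_j$ is bounded in $L^2(0,\infty)$. By \eqref{adj}, at time $a_j$,
\[
x_1=O(L_j^{-3})\,,\quad x_2=O(L_j^{-4})\,,\quad u=O(L_j^{-5})\,,\quad\lambda_1=O(L_j^{-2})\,,\quad\lambda_2=O(L_j^{-1})\,.
\]
Integrating \eqref{parts} and using \eqref{opt}, we get
\[
\alpha\int_{(a_j,\infty)}|du|\le(\lambda_1x_1+\lambda_2x_2+\eta\,u)(a_j)=O(L_j^{-5})\,.
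\]
Thus the functions $y_j''$ are uniformly bounded, and have uniformly bounded variation on $[0,\infty)$.

{\em The limit.} By Helly's theorem and \eqref{scaled}, every subsequence has a further subsequence along which $(h_j,y_j)\to(H,Y)$ in $C^1$ on compact sets. The limit solves \eqref{limit}. For the last condition, note that $Y'''\le0$ on the open set $\{H>-1\}$ and $Y'''\ge0$ on $\{H<1\}$, since the same holds locally for $y_j'''$. Moreover $H(0)=1$, $H'(0)=0$ and $H(1)=-1$, and $Y''$ is constant on $(0,1)$.

By Lemma~\ref{lem:limit}, $H(s)=H_*(\theta s)$. The condition $H(1)=-1$ gives $\theta\ge1$, and the constancy of $Y''$ gives $\theta\le1$. Hence the whole sequence $(h_j,y_j)$ converges to $(H_*,Y_*)$.

{\em The ratios.} On a compact set, for large $j$, $h_j$ can equal $1$ or $-1$ only near knots where $H_*$ takes the same value. It does equal $1$ somewhere near $1+\rho$, because $Y_*'''$ has a negative atom there. Therefore
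\[
\frac{a_{j+1}-a_j}{L_j}\to1\qquad\mbox{and}\qquad\frac{b_{j+1}-a_j}{L_j}\to1+\rho\,.
\]
It follows that $L_{j+1}/L_j\to\rho$ and $(a_{j+1}-b_j)/L_j\to0$. Then $a_j/L_j\to1/(\rho-1)$ and $a_{j+1}/a_j\to\rho$. On $(0,1)$ we have $y_j''\to-24\kappa$, so $\bar u_j\sim-24\,\kappa\,\sigma_j\alpha/(q_1L_j^5)$, which gives the last ratio. Finally, at $t=a_j+L_js$,
\[
t^3|x_1(t)|=\frac{\alpha}{q_1}\Big(s+\frac{a_j}{L_j}\Big)^3|y_j(s)|\,,
\]
and \eqref{limsup} follows.
\end{proof}

\begin{remark}\rm
The condition $q_2^2<4q_1R$ in (i) is sharp. If it fails, then $P$ has a zero $-\gamma<0$. Take $y=e^{-\gamma t}$, $u_0=\gamma^2$, $\eta\equiv\alpha$, $\lambda_2=-Ru$ and $\lambda_1=-\dot\lambda_2-q_2x_2$. These satisfy \eqref{opt} and \eqref{adj}. By \eqref{parts}, the cost equals the lower bound for $V$ in Lemma~\ref{lem:opt}(a). So this monotone control is optimal.
\proofbox
\end{remark}

\begin{remark}\rm
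The limit in \eqref{limsup} does not depend on the initial state, on $q_2$ or on $R$. Theorem~\ref{thm:double} also applies when the initial control value is left free, as it is in \cite{Kaya2020}, because a solution of that problem solves Problem~(Ptv) with $u_0=u(0)$.
\proofbox
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For controllable single-input systems with positive definite weights, we have shown that a total variation cost preserves worst-case exponential decay exactly when the imaginary zeros of $s\det(sI-A)$ are simple and commensurate. Otherwise the decay is algebraic, and we have found its exponent for every pattern of multiplicities and almost all frequencies. For the underdamped double integrator, every optimal trajectory from a nonzero state approaches, after rescaling, one explicit self-similar motion.

Three questions remain. First, when multiple frequencies occur together with incommensurate simple ones, we have not determined $\beta^*$ on the exceptional null set. The parity condition in Lemma~\ref{lem:lower}(c) suggests that a single Diophantine exponent will not be enough.

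Second, the problem proposed in \cite{Kaya2020} allows several inputs. The normalization behind \eqref{lift}, which lets us cut off the envelopes without crossing the obstacles, is then not available in general.

Third, outside the setting of Theorem~\ref{thm:double}, we do not know when individual trajectories attain the worst-case rate.

\end{document}
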